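# Expecting on the Grassmannian With Fewer Entries Than the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-dimensional subspace of $\mathbb R^n$ can be estimated from incomplete vectors by filling the missing entries with zeros, grouping the vectors into blocks, and averaging the spans of the blocks on the Grassmannian. The known guarantee for this average needs about $r\log n$ observed entries per vector, and blocks so large that each one is accurate by itself.

We ask what happens when a block has only $r$ vectors and each vector reveals, on average, only $k\le r$ entries. We assume standard Gaussian coefficients and independent erasures.

For subspaces of minimal coherence, with $n\ge r^3$ a multiple of $r$, we show that the worst-case threshold is $k\approx r^{1/3}$, up to powers of $\log n$. Above the threshold, every Fréchet expectation is close to the true subspace, even though a typical block is nearly orthogonal to it. Below the threshold, there is a subspace of minimal coherence that is nearly orthogonal to all of its Fréchet expectations. Distances here are root-mean-square principal angles. The proofs rest on an exact identity for the expected nuclear norm of a matrix with independent columns.

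## I. Problem Statement

Let $\mathsf S\subset\mathbb R^n$ be an unknown subspace of dimension $r<n$, with orthobasis $S$. A stream delivers independent copies of $Sq$, where $q\in\mathbb R^r$ is a standard Gaussian vector. Each entry survives independently with probability $p>0$, and erased entries are replaced with zeros. We write $y$ for one such zero-filled vector, and
$$k:=pn$$
for the expected number of entries that it reveals.

Eftekhari, Balzano and Wakin [1] proposed to cut the stream into blocks of $b\ge r$ vectors, take the leading $r$-dimensional singular subspace of each block, and average these subspaces on the Grassmannian $\mathbb G(n,r)$. They showed that this average can be biased. They also bounded the bias, under a condition that requires at least
$$p\cdot\min(n,b)\gtrsim r\log n. \tag{1}$$
Their proof shows that a single block is close to $\mathsf S$ and passes this accuracy on to the average. It leaves open whether averaging can find a subspace that no individual block comes near.

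The natural test case is the minimal block size $b=r$. The estimator is then the intrinsic Grassmann average, which Chakraborty, Hauberg and Vemuri [2] studied for complete data whose block spans lie in a small geodesic ball. For $b=r$ and large $n$, no value of $p$ satisfies (1).

The regime $k\le r$ is also unfamiliar for subspace methods. A vector with at most $r$ observed entries is consistent with almost every $r$-dimensional subspace [3], so it gives no residual to algorithms such as GROUSE and SNIPE [4], [5]. Methods that estimate second moments do work there, with as few as two entries per vector [6]–[8]. Our concern is therefore the reach of Grassmannian averaging, and not the limits of identification in general.

Later work analyzes averages of eigenprojections [9] and the bias of eigenspaces under heterogeneous noise [10] by perturbation arguments. A recent central limit theorem [11] covers Fréchet means of widely spread subspaces, but takes the population mean as given. To our knowledge, no existing result locates the average in the regime above.

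This paper answers the following question: *With blocks of size $b=r$, how many entries must each vector reveal for the Fréchet expectation to be close to $\mathsf S$?* The answer is in Theorems 1 and 2.

## II. Expectation of Minimal Blocks

Let $Y\in\mathbb R^{n\times r}$ consist of $r$ independent copies of $y$. As in [1], we discard rank-deficient blocks, so $\mathsf Y=\operatorname{span}(Y)$ is conditioned on $\operatorname{rank}(Y)=r$. With $\theta_i$ denoting principal angles, set
$$d_{\mathbb G}(\mathsf A,\mathsf B)^2=\frac1r\sum_{i=1}^r\theta_i(\mathsf A,\mathsf B)^2 .$$
A *Fréchet expectation* $\mathsf F$ of $\mathsf Y$ is any global minimizer of $\mathbb E[d_{\mathbb G}(\mathsf X,\mathsf Y)^2]$ over $\mathsf X\in\mathbb G(n,r)$.

An informal example shows what can go wrong. Suppose that $r$ divides $n$, split the coordinates into $r$ groups of equal size, and let $\mathsf S_0$ be spanned by the indicator vectors of the groups. Take $n\gg r\gg1$ and let $p\to0$. Each nonzero vector then reveals one coordinate, so a block throws $r$ balls into $r$ bins.

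The cosines of the angles between $\mathsf Y$ and $\mathsf S_0$ are $\sqrt{r/n}$ times the square roots of the bin counts, and their average is about $0.77\sqrt{r/n}$. For a uniformly random subspace in place of $\mathsf S_0$, the average is about $0.85\sqrt{r/n}$. A blind guess is thus closer to the blocks than the truth is.

To state our results, let $P=SS^*$ and recall the coherence $\mu(\mathsf S)=\frac nr\max_iP_{ii}$. We use its two-sided version,
$$\delta=\delta(\mathsf S):=\max_i\Big|\frac nrP_{ii}-1\Big|.$$
Then $\delta=0$ exactly when the coherence takes its minimal value $\mu(\mathsf S)=1$. This holds for $\mathsf S_0$, and for subspaces spanned by sine and cosine pairs from the Fourier basis. Throughout, $\lesssim$ and $O(\cdot)$ hide universal constants, and $c,C$ denote positive universal constants.

**Theorem 1 (Recovery below the rank).** *There is a universal constant $C_0$ with the following property. Let $q$ be standard Gaussian, $b=r$, and $k=pn\le r$. For every $\mathsf S\in\mathbb G(n,r)$, every Fréchet expectation satisfies*
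$$d_{\mathbb G}(\mathsf F,\mathsf S)^2\lesssim(\log n)^{C_0}\left[\frac r{k^3}+\frac1k+\frac rk\Big(\delta(\mathsf S)+\sqrt{\frac rn}\Big)\right]. \tag{2}$$
*In particular, if $\mu(\mathsf S)=1$ and $n\ge r^{7/3}$, then $d_{\mathbb G}(\mathsf F,\mathsf S)^2\lesssim(\log n)^{C_0}\,r^{1/3}/k$.*

**Theorem 2 (Failure below the cube root).** *Let $q$ be standard Gaussian, $b=r$, and $k=pn\le r$. Suppose that $n\ge r^3$ is a multiple of $r$ and that $\mathsf S=\mathsf S_0$. Then every Fréchet expectation satisfies*
$$d_{\mathbb G}(\mathsf F,\mathsf S_0)\ge\frac\pi2-C\left(\frac{(1+k)^3}{r}\right)^{1/24}. \tag{3}$$

We comment on these results before proving them.

*Remark 1.* **(Measurements)** Let $r\to\infty$, with $n\ge r^3$ a multiple of $r$ and $k\le r$. The largest bias over subspaces of coherence one tends to $\pi/2$ if $k\ll r^{1/3}$. It tends to zero if $k\gg r^{1/3}(\log n)^{C_0}$. This is a worst-case statement, and particular subspaces may need fewer entries. We have not optimized $C_0$ or the exponent $1/24$.

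*Remark 2.* **(Block size)** The bound in [1] favors blocks of size comparable to $n$. Under the assumptions of Theorem 1, blocks of size $r$ suffice. Their accuracy comes entirely from averaging: when (2) is informative, the proof of Lemma 1 shows that the mean squared cosine of the angles between $\mathsf Y$ and $\mathsf S$ is only $O(r/n)$.

*Remark 3.* **(Coherence)** A uniformly random subspace with $r\gtrsim\log n$ has $\delta\lesssim\sqrt{\log(n)/r}$ with high probability. For such a subspace and $n\ge r^2$, the bound (2) is small once $k\le r$ exceeds $\sqrt r$ by a suitable power of $\log n$.

*Remark 4.* **(The exponent)** The proofs balance two effects on the average cosine between a candidate subspace and a block. The true subspace gains a relative amount of order $k/r$ from its correlation with the data. It can lose a relative amount of order $1/k^2$, because sparse vectors do not look Gaussian when projected onto it. The two effects meet at $k^3=r$.

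The second effect is invisible to the covariance. Indeed, $\mathbb E[yy^*]=p^2P+p(1-p)\frac rnI$ when $\mu(\mathsf S)=1$, and the leading eigenspace of this matrix is $\mathsf S$ for every $p$.

*Remark 5.* **(Implementation)** Like the bound in [1], our theorems concern the population average. We make no claim about the number of blocks needed to approximate it, or about the convergence of running averages.

## III. Proof of Theorem 1

We first reduce the problem to maximizing an expected nuclear norm. Let $u$ have the law of $y/\|y\|$ conditioned on $y\ne0$, and put $M=\mathbb E[uu^*]$. Let $W=[u_1,\dots,u_r]$ consist of independent copies of $u$, and let $\mathcal R$ be the event that $\operatorname{rank}(W)=r$. For an orthobasis $X\in\mathbb R^{n\times r}$ of a subspace $\mathsf X$, define
$$J(X)=\mathbb E\Big[1_{\mathcal R}\sum_{i=1}^r\Big(\frac{\pi^2}4-\theta_i(\mathsf X,\operatorname{span}W)^2\Big)\Big].$$
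The Fréchet expectations are exactly the maximizers of $J$. With $\|\cdot\|_*$ denoting the nuclear norm, set
$$A_X=\sqrt{\frac n{r+k}}\,X^*W,\qquad \alpha(X)=\frac1r\,\mathbb E\|A_X\|_*,\qquad \tau(X)=\frac1r\|X^*S\|_F^2 .$$
Since $\tau(X)$ is the mean of $\cos^2\theta_i(\mathsf X,\mathsf S)$ and $\arcsin x\le\pi x/2$ on $[0,1]$,
$$\frac\pi2\big(1-\sqrt{\tau(X)}\big)\le d_{\mathbb G}(\mathsf X,\mathsf S)\le\frac\pi2\sqrt{1-\tau(X)}. \tag{4}$$

The next lemma is proved in Section V.

**Lemma 1.** *Suppose that $k\le r$ and $\|M\|\le3/n$. Then, for every orthobasis $X$,*
$$J(X)=\pi r\sqrt{\frac{r+k}n}\left(\alpha(X)+O\Big(\sqrt{\frac rn}+\Pr[\mathcal R^c]\Big)\right).$$
*Moreover, $\Pr[\mathcal R^c]\le3r^2/n$. If $S$ has no zero row and $1\le k\le r\le n/2$, then also $\Pr[\mathcal R^c]\le2re^{-k/2}$.*

We compare $\alpha(X)$ with $c_*:=8/(3\pi)$, the limiting average singular value of a normalized square Gaussian matrix. For $\eta>0$, let $g=g(\eta)>0$ solve
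$$\eta^2g(1+g)=1 .$$
Note that $g\le\min(\eta^{-1},\eta^{-2})$. If $s=g/(1+g)$, then $\eta=(1-s)/\sqrt s$, so
$$\int_0^\infty\frac{g}{1+g}\,d\eta=\int_0^1\frac{1-s}{\sqrt s}\,ds=\frac43,\qquad\text{and}\qquad\frac{\eta^{-2}}{(1+g)(1+2g)}\le\frac g{1+g}. \tag{5}$$

The following identity, proved in Section VI, drives both theorems. It is the leave-one-out computation behind the Marchenko–Pastur law [12], [13], arranged so that its main error term $V$ is nonnegative.

**Lemma 2.** *Let $A\in\mathbb R^{r\times r}$ have bounded i.i.d. columns $w_1,\dots,w_r$, with $\Sigma=\mathbb E[w_1w_1^*]$. For $\eta>0$, define*
$$H=\Big(\eta^2I+\sum_{j<r}w_jw_j^*\Big)^{-1},\qquad\zeta=w_r^*Hw_r,\qquad\Phi(\eta)=\frac{\eta^2}r\,\mathbb E\operatorname{tr}(\eta^2I+AA^*)^{-1},$$
$$V(\eta)=\mathbb E\,\frac{(\zeta-g)^2}{1+\zeta},\qquad B(\eta)=\frac1r\operatorname{tr}\big(\mathbb E[H]\,(I-r\Sigma)\big).$$
*Then*
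$$c_*-\frac1r\mathbb E\|A\|_*=\frac2\pi\int_0^\infty\Big(\Phi-\frac1{1+g}\Big)d\eta,\qquad\Phi-\frac1{1+g}=\frac{V+B-R}{(1+g)(1+2g)}, \tag{6}$$
*where $0\le R(\eta)\le1/(r\eta^2)$.*

To use (6), we need estimates of $B$ and $V$. Write $L=\log n$ and
$$\omega=\delta+p+\frac1k+\frac1{\sqrt r},\qquad\beta=\delta+p+\frac1{k^2}+\frac1r .$$
The next two lemmas, proved in Sections VII and VIII, assume that
$$n\text{ exceeds a universal constant},\qquad L^{10}\le k\le r\le n/2,\qquad\delta\le1/2. \tag{7}$$
Under (7), we have $\omega^2\le4\beta$.

**Lemma 3.** *Under (7), $nM=I+\frac krP+D+E$, where*
$$\|D\|\lesssim\delta+p+\frac{L^2}{k^2},\qquad\|E\|_F\lesssim L^2\Big(\frac1k+\frac1{\sqrt r}\Big).$$

**Lemma 4.** *There is a universal $C_1\ge3$ such that the following holds under (7), with $\Lambda=L^{C_1}$. Take $A=A_S$ in Lemma 2. If $(1+g)\omega\le\Lambda^{-5}$, then*
$$|\zeta-g|\lesssim\Lambda^4\omega\,g(1+g),$$
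*except with probability at most $n^{-15}$.*

Set $C_0=11C_1$. The bound (2) is trivial if $n$ is bounded or if its bracket exceeds $L^{-C_0}$. We may therefore assume that $n$ is large, $k\ge L^{C_0}$, and $\delta+\sqrt{r/n}\le L^{-C_0}$. Then (7) holds, $\omega\le\Lambda^{-5}/2$, and Lemma 3 gives $\|M\|\le3/n$.

Let $\Sigma_X$ be the second moment of a column of $A_X$. By Lemma 3 and the bound $\|X^*EX\|_*\le\sqrt r\|E\|_F$,
$$I-r\Sigma_X=\frac k{r+k}(I-X^*PX)+\Delta_X,\qquad\|\Delta_X\|\lesssim L^2\omega,\quad\|\Delta_X\|_*\lesssim L^2r\beta. \tag{8}$$

We first bound $\alpha(X)$ from above for an arbitrary $X$. By (8), $r\Sigma_X\preceq2I$. Operator convexity of the inverse then gives $\mathbb E H\succeq(\eta^2+2)^{-1}I$, while $H\preceq\eta^{-2}I$. Since $I-X^*PX\succeq0$,
$$B(\eta)\ge\frac k{2r}\cdot\frac{1-\tau(X)}{\eta^2+2}-\frac{CL^2\beta}{\eta^2}.$$
Substituting this into (6), dropping $V\ge0$, and using (5), we obtain
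$$\alpha(X)\le c_*-c\,\frac kr\big(1-\tau(X)\big)+CL^2\beta. \tag{9}$$

Next we bound $\alpha(S)$ from below. Define $\eta_0$ by $(1+g(\eta_0))\omega=\Lambda^{-5}$, so that $\eta_0\asymp\Lambda^5\omega$, and let $\eta\ge\eta_0$. On the event in Lemma 4, we have $\zeta\ge g/2$. Off that event, we use $\zeta\le n\eta^{-2}=ng(1+g)$ and $1+g\le\sqrt r$. Together these give
$$V(\eta)\lesssim\Lambda^8\omega^2g^2(1+g).$$
Also $|B(\eta)|\lesssim L^2\beta/\eta^2$, by (8) with $X=S$. It follows from (5) and (6) that
$$\Phi(\eta)-\frac1{1+g}\le C\Lambda^8\beta g\qquad(\eta\ge\eta_0).$$
The right side has integral $O(\Lambda^8\beta L)$ over $[\eta_0,\infty)$. Since $\Phi$ is increasing, the remaining range contributes at most
$$\eta_0\Phi(\eta_0)\lesssim\eta_0^2+\Lambda^8\beta\lesssim\Lambda^{10}\beta .$$
Therefore
$$\alpha(S)\ge c_*-C\Lambda^{10}\beta. \tag{10}$$

Finally, let $F$ be an orthobasis of a Fréchet expectation. Since $J(F)\ge J(S)$, Lemma 1 yields $\alpha(F)\ge\alpha(S)-C\sqrt{r/n}$. Comparing (9) with (10) gives
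$$1-\tau(F)\lesssim\frac rk\Big(\Lambda^{10}\beta+\sqrt{\frac rn}\Big).$$
Because $p\le\sqrt{r/n}$, this and (4) prove (2).

For the last assertion of the theorem, we may assume $k\ge r^{1/3}$. If $\delta=0$ and $n\ge r^{7/3}$, each term in the bracket of (2) is then at most $r^{1/3}/k$. ∎

## IV. Proof of Theorem 2

We show that $V$ must be small at a Fréchet expectation, and that $V$ cannot be small at a subspace that overlaps with $\mathsf S_0$. Write $\bar k=1+k$. We may assume that $r$ is large, since otherwise (3) is trivial. Let the columns of $S$ be the normalized indicators of the groups.

We begin with $M$. By symmetry, $M_{ii}=1/n$, the entries joining different groups vanish, and the remaining entries share one value $m$. For $i\ne l$ in the same group, $u_iu_l$ equals $u_i^2$ if entry $l$ is observed and zero otherwise. Observing entry $l$ can only decrease $u_i^2$, so $0\le m\le p/n$. Consequently,
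$$MS=\lambda S,\qquad\|M\|=\lambda,\qquad1\le n\lambda\le1+k/r. \tag{11}$$
In particular, $r\Sigma_X\preceq I$ and $B\ge0$ for every $X$. Lemma 1 applies, and its error term is $O(1/r)$ because $n\ge r^3$.

Now compare $\mathsf F$ with a blind guess. Let $Z=XT$ be the polar decomposition of an $n\times r$ standard Gaussian matrix. Then $X$ is uniformly distributed and independent of $T$, and $\mathbb E\|T\|\le\sqrt n+\sqrt r$ [14]. Let $Z_0$ and $X_0$ be the top $r\times r$ blocks of $Z$ and $X$. By [15, Theorem 7],
$$\mathbb E\|Z_0\|_*\ge r^{3/2}(c_*-C/r).$$
Since $\|Z_0\|_*\le\|X_0\|_*\|T\|$, we get $\mathbb E\|X_0\|_*\ge r\sqrt{r/n}\,(c_*-C/r)$.

The cosines of the angles between $\mathsf X$ and any fixed $r$-dimensional subspace are distributed as the singular values of $X_0$. We also have $\mathbb E\|X_0\|_F^2=r^2/n$ and
$$\frac{\pi^2}4-\theta^2=\pi\cos\theta+O(\cos^2\theta)\qquad(0\le\theta\le\pi/2). \tag{12}$$
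As $\Pr[\mathcal R]\ge1-3/r$, it follows that
$$J(F)\ge\mathbb E_XJ(X)\ge\pi r\sqrt{r/n}\,(c_*-C/r).$$
Lemma 1 turns this into $\alpha(F)\ge c_*-C\bar k/r$. Apply Lemma 2 to $A_F$. Since $V,B\ge0$, we conclude from (5) and (6) that some $\eta\in[1,2]$ satisfies
$$V(\eta)\lesssim\bar k/r. \tag{13}$$

Fix this $\eta$ and write $\tau=\tau(F)$. By (4), it suffices to prove that
$$\tau^{12}\lesssim\bar k^3/r. \tag{14}$$
This is immediate if $\tau^2\le6400k/r$. Assume otherwise, and set $\ell=6400/\tau^2$, so that $k/r\le1/\ell$.

Let $w=w_r$ and $w'=w_{r-1}$ be the last two columns of $A_F$. Put
$$H'=\Big(\eta^2I+\sum_{j\le r-2}w_jw_j^*\Big)^{-1},\qquad\bar H=\mathbb EH'.$$
Then $H'\preceq I$, and operator convexity gives $\bar H\succeq I/5$. By the Sherman–Morrison formula,
$$\mathbb E[\zeta\mid w,w']=w^*\bar Hw-\chi,\qquad\chi:=\mathbb E_{H'}\frac{(w^*H'w')^2}{1+w'^*H'w'}.$$

Given $w$, the variable $\zeta$ is a symmetric function of $r-1$ independent columns. Its centered projections onto the individual columns are orthogonal, so
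$$\operatorname{Var}(\zeta\mid w)\ge(r-1)\operatorname{Var}(\chi\mid w).$$
Let $\varphi=w^*\bar Hw'$, and let $\mathcal B$ be the event that $\|w\|^2\le\ell$ and $\|w'\|^2\le\ell$. We have $\zeta\le\|w\|^2$ and $\mathbb E[\chi\mid w]\le\|w\|^2/r$. On $\mathcal B$, Jensen's inequality gives $\chi\ge\varphi^2/(1+\ell)$. Restricting the expectation in $V$ to $\|w\|^2\le\ell$, we find
$$V(\eta)\ge\frac{r-1}{1+\ell}\left(\frac{\mathbb E[\varphi^41_{\mathcal B}]}{(1+\ell)^2}-\frac{\ell^2}{r^2}\right). \tag{15}$$

To bound this fourth moment from below, we correlate $\varphi$ with a variable that is rarely nonzero. Let $v,v'$ be the columns of $A_S$ built from the same vectors $u_r,u_{r-1}$ as $w,w'$, and set $\psi=v^*v'$. By (11), $\mathbb E\varphi^2\le1/r$, $\mathbb E\psi^2\le1/r$, and
$$\mathbb E[\varphi\psi]=\Big(\frac{n\lambda}{r+k}\Big)^2\operatorname{tr}(\bar HF^*PF)\ge\frac\tau{20r}.$$

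The entries of $u$ within a group share a sign, so $\frac nr\|S^*u\|^2\ge1$. This variable dominates $\|v\|^2$ and has mean $n\lambda\le1+k/r$. Markov's inequality gives $\Pr[\|w\|^2>\ell]\le1/\ell$. Hence
$$\mathbb E[\psi^21_{\mathcal B^c}]\le\frac2r\,\mathbb E\big[\|v\|^21_{\|w\|^2>\ell}\big]\le\frac2r\Big(\frac1\ell+\frac kr\Big)\le\frac{\tau^2}{1600r}.$$
By Cauchy–Schwarz, it follows that $\mathbb E[\varphi\psi1_{\mathcal B}]\ge\tau/(40r)$.

On the other hand, $\psi=0$ unless the two vectors have observed entries in a common group. The support of $u$ has expected size at most $k/(1-e^{-k})\le\bar k$, so it meets a given group with probability at most $\bar k/r$. Thus $\Pr[\psi\ne0]\le\bar k^2/r$, and Hölder's inequality yields
$$\frac\tau{40r}\le\big(\mathbb E[\varphi^41_{\mathcal B}]\big)^{1/4}\Big(\frac1r\Big)^{1/2}\Big(\frac{\bar k^2}r\Big)^{1/4}.$$
So $\mathbb E[\varphi^41_{\mathcal B}]\gtrsim\tau^4/(r\bar k^2)$, and (15) becomes
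$$V(\eta)\ge\frac{c\,\tau^{10}}{\bar k^2}-\frac C{r\tau^2}.$$
Together with (13), this proves (14) and hence Theorem 2. ∎

## V. Proof of Lemma 1

Let $e=\|W^*W-I\|_F$. Since $\operatorname{tr}M=1$,
$$\mathbb Ee^2=r(r-1)\operatorname{tr}(M^2)\le\frac{3r^2}n,\qquad\mathbb E\|X^*W\|_F^2\le\frac{3r^2}n. \tag{16}$$
On $\mathcal R^c$ we have $e\ge1$, which gives the first bound on $\Pr[\mathcal R^c]$.

On $\mathcal R$, write $W=UT$ with $U$ an orthobasis and $T=(W^*W)^{1/2}$. Then $\|T-I\|_F\le e$, and so
$$\|X^*U\|_F\le\|X^*W\|_F+e,\qquad\big|\|X^*U\|_*-\|X^*W\|_*\big|\le e\|X^*U\|_F .$$
The singular values of $X^*U$ are the cosines of the principal angles. By (12),
$$\sum_i\Big(\frac{\pi^2}4-\theta_i^2\Big)=\pi\|X^*W\|_*+O\big(\|X^*W\|_F^2+e^2\big).$$
Hence $J(X)=\pi\mathbb E[\|X^*W\|_*1_{\mathcal R}]+O(r^2/n)$, by (16).

To remove the indicator, let $\Pi_j$ project onto the span of the columns other than $u_j$. Let $\mathcal D_j\subset\mathcal R^c$ be the event that those columns are linearly dependent. Both are independent of $u_j$, and $1_{\mathcal R^c}\le1_{\mathcal D_j}+\|\Pi_ju_j\|$. Each of $\mathbb E\|X^*u_j\|^2$ and $\mathbb E\|\Pi_ju_j\|^2$ is at most $3r/n$. Therefore
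$$\mathbb E[\|X^*W\|_*1_{\mathcal R^c}]\le\sum_j\mathbb E[\|X^*u_j\|1_{\mathcal R^c}]\le r\sqrt{\frac{3r}n}\Pr[\mathcal R^c]+\frac{3r^2}n ,$$
which proves the formula for $J$.

The last claim follows from an argument of Odlyzko [16]. A vector in a fixed subspace of dimension less than $r$ is determined by a fixed set of fewer than $r$ coordinates. Condition on $q$, so that almost surely no entry of $Sq$ vanishes, and on the erasures in those coordinates. At most one erasure pattern on the other coordinates puts $y$ in the subspace. As $p\le1/2$, this pattern has probability at most $(1-p)^{n-r}\le e^{-k/2}$. Divide by $\Pr[y\ne0]\ge1/2$ and sum over the columns. ∎

## VI. Proof of Lemma 2

For $\sigma\ge0$, we have $\sigma=\frac2\pi\int_0^\infty\sigma^2/(\sigma^2+\eta^2)\,d\eta$. Thus $\frac1r\mathbb E\|A\|_*=\frac2\pi\int_0^\infty(1-\Phi)\,d\eta$, and the first identity follows from (5).

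Let $G=(\eta^2I+AA^*)^{-1}$. Then $\operatorname{tr}(I-\eta^2G)=\sum_jw_j^*Gw_j$, and $w_r^*Gw_r=\zeta/(1+\zeta)$ by Sherman–Morrison. By exchangeability,
$$\Phi=\mathbb E\frac1{1+\zeta}=\frac1{1+g}-\frac{\mathbb E\zeta-g}{(1+g)^2}+\frac V{(1+g)^2}. \tag{17}$$
Put $R=\frac1r\mathbb E\operatorname{tr}(H-G)$. The matrix $H-G$ is positive semidefinite, has rank at most one, and has norm at most $\eta^{-2}$. So $0\le R\le1/(r\eta^2)$.

By independence, $\mathbb E\zeta=\operatorname{tr}(\mathbb E[H]\Sigma)=\eta^{-2}\Phi+R-B$. Using $\eta^{-2}=g(1+g)$, we get
$$\mathbb E\zeta-g=g(1+g)\Big(\Phi-\frac1{1+g}\Big)+R-B .$$
Substituting into (17) and noting that $(1+g)^2+g(1+g)=(1+g)(1+2g)$ gives the second identity. ∎

## VII. Proof of Lemma 3

The vector $u$ does not depend on $\|q\|$. Here and in Section IX, we therefore take $q$ uniform on the sphere of radius $\sqrt r$. Write $z=Sq$ and $y_i=\epsilon_iz_i$, where the $\epsilon_i$ are independent Bernoulli variables with mean $p$. Set
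$$\xi_i=\epsilon_i-p,\qquad t_i=\frac{z_i^2}{pr},\qquad\kappa=p(1-p)\sum_it_i^2 .$$
Then $\sum_ipt_i=1$. Except with probability $n^{-20}$, we have $\max_iz_i^2\le CLr/n$. In that case every $t_i$, and also $\kappa$, is at most $\lambda:=CL/k$.

Fix such a $z$. Let $\mathcal J=\{i,l\}$, where $i=l$ is allowed, and put $t_{\mathcal J}=\sum_{j\in\mathcal J}t_j$. Conditioned on the entries in $\mathcal J$ being observed,
$$\frac{\|y\|^2}{pr}=1+\Delta,\qquad\Delta=(1-p)t_{\mathcal J}+\sum_{j\notin\mathcal J}\xi_jt_j .$$
Taking expectations over the erasures,
$$\mathbb E\Delta=(1-p)t_{\mathcal J},\qquad\mathbb E\Delta^2=\kappa+O(\lambda^2),\qquad|\mathbb E\Delta^3|+\mathbb E\Delta^4\lesssim\lambda^2 .$$
Bernstein's inequality gives $\Pr[\Delta<-1/2]\le e^{-c/\lambda}\le n^{-20}$. When $\Delta\ge-1/2$, we have $(1+\Delta)^{-1}=1-\Delta+\Delta^2-\Delta^3+O(\Delta^4)$. Since $\mathbb E|z_iz_l|\lesssim r/n$, it follows that
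$$M_{il}=\frac{p^{|\mathcal J|}}{pr}\left(\mathbb E\Big[z_iz_l\big(1+\kappa-(1-p)t_{\mathcal J}\big)\Big]+O\Big(\frac{\lambda^2r}n\Big)\right). \tag{18}$$
The exceptional events and the conditioning on $y\ne0$ are absorbed in the error term. Indeed, $|u_iu_l|\le1$, the integrand in (18) is $O(n^2)$, and $|\Delta|\le1$ whenever $\Delta<-1/2$.

For $i=l$, the two correction terms in (18) nearly cancel. The moments of the sphere are
$$\mathbb Ez_i^4=3P_{ii}^2\big(1+O(1/r)\big),\qquad\mathbb Ez_i^2z_j^4=\big(3P_{ii}P_{jj}^2+12P_{ij}^2P_{jj}\big)\big(1+O(1/r)\big).$$
Since $\sum_jP_{ij}^2=P_{ii}$, both $\mathbb Ez_i^4$ and $\frac1r\sum_j\mathbb Ez_i^2z_j^4$ equal $3(r/n)^2(1+O(\delta+1/r))$. Hence
$$\mathbb E\big[z_i^2(\kappa-(1-p)t_i)\big]=\frac{1-p}{pr}\,\mathbb E\Big[\frac1r\sum_jz_i^2z_j^4-z_i^4\Big]=\frac rn\,O\Big(\frac{\delta+1/r}k\Big).$$
Thus $nM_{ii}=1+O(\delta+\lambda^2)$. Let $D$ be the diagonal part of $nM-I-\frac krP$. As $\frac krP_{ii}\lesssim p$, it satisfies the stated bound.

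Let $E$ be the off-diagonal part, and define $f\in\mathbb R^n$ by $f_i=z_i(\kappa/2-(1-p)t_i)$. For $i\ne l$, (18) reads
$$E_{il}=\frac kr\,\mathbb E[z_if_l+f_iz_l]+O(p\lambda^2).$$
The coordinates of $q$ are orthonormal random variables, so Bessel's inequality gives
$$\|\mathbb E[zf^*]\|_F=\|\mathbb E[qf^*]\|_F\le(\mathbb E\|f\|^2)^{1/2}\lesssim\lambda\sqrt r .$$
Therefore $\|E\|_F\lesssim k\lambda/\sqrt r+k\lambda^2\lesssim L/\sqrt r+L^2/k$. ∎

## VIII. Proof of Lemma 4

We add the columns one at a time while lowering the regularization, so that the resolvent is nearly a martingale. This device is adapted from the barrier method [17], [18] and the method of characteristics [19].

Let $s_i^*$ be the $i$th row of $S$, and let $a_i=s_i/\|s_i\|$. The estimate needed for one step is proved in Section IX, and it fixes the constant $C_1$.

**Lemma 5.** *There is a universal $C_1\ge3$ such that the following holds under (7), with $\Lambda=L^{C_1}$. Let $w$ be a column of $A_S$. Let $G\succeq0$ be deterministic, and let $g,\rho>0$ and $\vartheta\le1/2$ satisfy*
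$$\max_i|a_i^*Ga_i-g|\le\vartheta g,\qquad\|G\|\le\rho rg .$$
*Then, except with probability $n^{-20}$,*
$$\Big|w^*Gw-\frac{\operatorname{tr}G}r\Big|\le\Lambda g\Big(\frac\vartheta{\sqrt k}+\omega+\sqrt\rho\Big),\qquad\max_i(a_i^*Gw)^2\le\Lambda g^2\Big(\frac1k+\rho\Big).$$

Starting from $\sigma_0=1/g$, define for $0\le j<r$
$$G_j=\Big(\sigma_jI+\sum_{l\le j}w_lw_l^*\Big)^{-1},\quad g_j=\frac{\operatorname{tr}G_j}r,\quad h_j=\frac1{r(1+g_j)},\quad\sigma_{j+1}=\sigma_j-h_j .$$
If every $g_j$ were equal to $g$, then $\sigma_j$ would be $\bar\sigma_j=\eta^2+\frac{r-j}{r(1+g)}$. Set
$$\rho_j=\frac1{rg\bar\sigma_j}=\frac{1+g}{r+(r-j)g}.$$
This sequence is increasing, and $1/r\le\rho_j\le\min\{(1+g)/r,\ 1/(r-j)\}$. In particular,
$$\sum_{j<r}\rho_j\lesssim L,\qquad\frac1r\sum_{j<r}\sqrt{\rho_j}\le\frac2{\sqrt r}. \tag{19}$$

Define the increasing tolerances
$$\vartheta_j=\Lambda^2\Big(\frac1{\sqrt k}+\omega+\sqrt{\rho_j}\Big),\qquad\gamma_j=\Lambda\Big(\frac{\Lambda^2}k+\omega+\sqrt{\rho_j}\Big).$$
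The hypothesis $(1+g)\omega\le\Lambda^{-5}$ gives $k\ge\Lambda^5$ and $\rho_j\le\Lambda^{-10}$. Hence
$$\frac{\Lambda\vartheta_j}{\sqrt k}\le\gamma_j,\qquad\Lambda\gamma_j\le\vartheta_j\le3\Lambda^{-1/2}. \tag{20}$$
We claim that, with high probability,
$$\max_i|a_i^*G_ja_i-g|\le\vartheta_jg\qquad\text{and}\qquad|g_j-g|\le\Lambda\gamma_jg \tag{21}$$
for all $j<r$. This holds at $j=0$, because $G_0=gI$. We stop the recursion if (21) ever fails.

Suppose that (21) holds through time $j$. For $l\le j+1$, (19) gives
$$|\sigma_l-\bar\sigma_l|\lesssim\frac g{(1+g)^2}\cdot\frac1r\sum_{m<r}\Lambda\gamma_m\lesssim\Lambda^4\omega g\,\eta^2\le\frac{\eta^2}\Lambda. \tag{22}$$
So $\sigma_l\ge\bar\sigma_l/2>0$, and $\|G_j\|\le2\rho_jrg$.

Let $\widetilde G=(G_j^{-1}-h_jI)^{-1}$. Since $h_j\|G_j\|\lesssim\rho_j$, we have $G_j\preceq\widetilde G\preceq(1+C\rho_j)G_j$, and these matrices commute. With $w=w_{j+1}$,
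$$G_{j+1}-G_j=h_jG_j\widetilde G-\frac{\widetilde Gww^*\widetilde G}{1+w^*\widetilde Gw}. \tag{23}$$
Condition on the first $j$ columns, and write $\mathbb E_j$ for the conditional expectation. Lemma 5 applies to $\widetilde G$ with $\vartheta=2\vartheta_j$ and $\rho=C\rho_j$. Let $\mathcal G_j$ be the event that its conclusions hold. On $\mathcal G_j$, (20) gives $w^*\widetilde Gw=g_j+O(\gamma_jg)$.

Let $T$ be either $I/r$ or one of the matrices $a_ia_i^*$, and put
$$\chi=w^*\widetilde GT\widetilde Gw,\qquad\nu=\frac1r\operatorname{tr}(T\widetilde G^2)\lesssim\rho_jg^2 .$$
Lemma 3 gives $\|r\Sigma_S-I\|\lesssim L^2\omega\le\gamma_j$, so $\mathbb E_j\chi=(1+O(\gamma_j))\nu$. By (23),
$$Z_j:=\frac{\operatorname{tr}\big(T(G_{j+1}-G_j)\big)}g\,1_{\mathcal G_j}=\frac{\nu-\chi+O\big(\gamma_j(\nu+\chi)\big)}{g(1+g_j)}\,1_{\mathcal G_j}.$$
We set $Z_j=0$ if the recursion has stopped.

The event $\mathcal G_j^c$ has conditional probability at most $n^{-20}$, and always $\chi\lesssim n^3g^2$, so its effect on the mean is negligible. On $\mathcal G_j$, Lemma 5 bounds $\chi$ when $T=a_ia_i^*$. When $T=I/r$, we have $\chi\le\|\widetilde G\|\,w^*\widetilde Gw/r\lesssim\rho_jg^2$ there. Therefore
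$$|\mathbb E_jZ_j|\lesssim\rho_j\gamma_j,\qquad\mathbb E_j|Z_j|\lesssim\rho_j,\qquad|Z_j|\lesssim m_j,$$
where $m_j=\Lambda(1/k+\rho_j)$ if $T=a_ia_i^*$, and $m_j=\rho_j$ if $T=I/r$.

By (19), the sum $\sum_{l\le j}Z_l$ has drift $O(L\gamma_j)$ and total conditional variance $O(Lm_j)$. Freedman's inequality [20] states that a martingale with increments bounded by $m$ and total conditional variance at most $s^2$ deviates by $x$ with probability at most $2\exp(-x^2/(2s^2+2mx))$. Since $m_j\le1$, a union bound shows that, except with probability $n^{-16}$, none of the events $\mathcal G_j$ fails before stopping and
$$\Big|\sum_{l\le j}Z_l\Big|\lesssim L\big(\gamma_j+\sqrt{m_j}\big)\qquad\text{for all }j\text{ and }T .$$
The right side is $O(L\vartheta_j/\Lambda)$ for $T=a_ia_i^*$, and $O(L\gamma_j)$ for $T=I/r$. As $\Lambda\ge L^3$, (21) holds at time $j+1$. The claim follows by induction.

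At time $r-1$, we have $\bar\sigma_{r-1}=\eta^2(1+g/r)$, so (22) gives $\sigma_{r-1}=\eta^2(1+O(\Lambda^4\omega g))$. Hence $H$ lies between $(1\pm C\Lambda^4\omega g)G_{r-1}$ in the semidefinite order. One more application of Lemma 5, together with (21), gives
$$w_r^*G_{r-1}w_r=g\big(1+O(\Lambda\gamma_{r-1})\big).$$
Since $\Lambda\gamma_{r-1}\lesssim\Lambda^4\omega(1+g)$, the lemma follows. ∎

## IX. Proof of Lemma 5

We use the notation of Section VII, and rescale so that $g=1$. Write $U\prec U'$ if $|U|\le L^CU'$ for a universal $C$, outside an event whose probability is smaller than any fixed power of $1/n$ for large $n$. We define $O_\prec$ accordingly. Conditioning on $y\ne0$ does not affect such bounds.

We need three standard facts, for deterministic vectors $a,v_l$ and matrices $T,\Gamma$.

- Gaussian tails and the Hanson–Wright inequality [21], after normalizing to the sphere, give $a^*q\prec\|a\|$ and $q^*Tq-\operatorname{tr}T\prec\|T\|_F$.
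- Bernstein's inequality for scalars or vectors [22] gives
$$\Big\|\sum_l\xi_lv_l\Big\|\prec\Big(p\sum_l\|v_l\|^2\Big)^{1/2}+\max_l\|v_l\|. \tag{24}$$
- If $\Gamma$ has zero diagonal and $\xi'$ is an independent copy of $\xi$, then $\Pr[|\xi^*\Gamma\xi|>x]\le C\Pr[C|\xi^*\Gamma\xi'|>x]$ [23].

Let $K_{il}=a_i^*Ga_l$. The hypotheses and $\sum_iP_{ii}a_ia_i^*=I$ give $r\rho\ge1/2$, $\operatorname{tr}G=\sum_iP_{ii}K_{ii}\lesssim r$, and
$$|K_{il}|\lesssim1,\qquad\|Ga_i\|^2\lesssim r\rho,\qquad\sum_lK_{il}^2\lesssim n\rho,\qquad\|G\|_F\lesssim r\sqrt\rho .$$
Set
$$x_i=\frac nr\|s_i\|z_i,\qquad v=\sum_i\epsilon_ix_ia_i,\qquad N=\sum_i\epsilon_it_i .$$
Then $x_i\prec1$, $x_i^2/k=(1+O(\delta))t_i$, and $\sum_ix_ia_i=\frac nrq$. Bernstein's inequality and $k\ge L^{10}$ give $N-1\prec k^{-1/2}$, and $N\ge1/2$ outside a negligible event. In this notation,
$$w=\sqrt{\frac r{r+k}}\cdot\frac v{\sqrt{kN}}. \tag{25}$$

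We first treat the diagonal part of $v^*Gv$. The matrix $S^*\operatorname{diag}(K_{ii}-1)S$ has Frobenius norm at most $\vartheta\sqrt r$. Applying (24) and then Hanson–Wright,
$$\sum_i\epsilon_it_i(K_{ii}-1)=\frac1r\sum_iz_i^2(K_{ii}-1)+O_\prec\Big(\frac\vartheta{\sqrt k}\Big)=\frac{\operatorname{tr}G}r-1+O_\prec\Big(\frac\vartheta{\sqrt k}\Big).$$
Since $|\operatorname{tr}G/r-1|\le\vartheta$, it follows that
$$\frac1{kN}\sum_i\epsilon_ix_i^2K_{ii}=\frac{\operatorname{tr}G}r+O_\prec\Big(\frac\vartheta{\sqrt k}+\delta\Big). \tag{26}$$

The off-diagonal part is $\epsilon^*\Gamma\epsilon$, where $\Gamma_{il}=x_ix_lK_{il}$ for $i\ne l$ and $\Gamma_{ii}=0$. Expand $\epsilon_i=p+\xi_i$. The constant term is
$$p^2\sum_{i,l}\Gamma_{il}=\frac{k^2}{r^2}q^*Gq-p^2\sum_ix_i^2K_{ii}=\frac{k^2}{r^2}\operatorname{tr}G+O_\prec(k\sqrt\rho+kp).$$
For the linear term, the row sums satisfy
$$\sum_l\Gamma_{il}=\frac nrx_ia_i^*Gq-x_i^2K_{ii}\prec\frac nr\sqrt{r\rho}.$$
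By (24), the linear term is thus $O_\prec(p\sqrt k\cdot\frac nr\sqrt{r\rho})=O_\prec(k\sqrt\rho)$.

For the quadratic term, condition on $q$ and decouple. The entries of $\Gamma$ are $O_\prec(1)$, and its rows and columns have norm $O_\prec(\sqrt{n\rho})$. By (24),
$$\|\Gamma\xi'\|_\infty\prec\sqrt{k\rho}+1,\qquad\|\Gamma\xi'\|_2\prec\sqrt{kn\rho},\qquad\text{and hence}\qquad\xi^*\Gamma\xi'\prec k\sqrt\rho+1 .$$

We now add the three terms and divide by $kN$. Replacing $N$ by one in the main term costs $O_\prec(\sqrt k/r)=O_\prec(r^{-1/2})$. We obtain
$$\frac{\epsilon^*\Gamma\epsilon}{kN}=\frac kr\cdot\frac{\operatorname{tr}G}r+O_\prec(\omega+\sqrt\rho). \tag{27}$$
By (25), $w^*Gw$ is $r/(r+k)$ times the sum of (26) and (27). This proves the first estimate.

For the second, (24) gives
$$a_i^*Gv=\frac kr\,a_i^*Gq+\sum_l\xi_lx_lK_{il}\prec\sqrt{k\rho}+1 ,$$
so $(a_i^*Gw)^2\prec\rho+1/k$ by (25). A union bound over $i$ and a large enough choice of $C_1$ finish the proof. ∎
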